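# Matrix Completion with Large Hyperedges: A Non-Additive Threshold and a Cascade Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a clustered rating matrix from sampled entries and social hypergraphs. For hyperedges of bounded size, the known sharp threshold depends on the hypergraphs only through the sum of their qualities. We determine the threshold for arbitrary mixtures of hyperedge sizes up to $o(n/\log n)$, where $n$ is the number of users, and show that the sum must be replaced by a maximum over scales. Each hypergraph has an *effective size* $s$, and it starts to help only once the other data have reduced the fraction of misclassified users to about $1/s$. An algorithm that uses the hypergraphs in order of effective size attains the threshold, and the optimal error exponent below it, in time polynomial in its input. For hyperedges of logarithmic size we find a further sharp threshold at a constant number of ratings per user, while low-degree polynomials need order $\log\log n$ ratings per user.

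## 1 Introduction

A social network can reduce the number of ratings that a recommender system must collect. Ahn et al. [2] quantified this for graphs. Ma, Zhang and Wang [1] added hypergraphs, which model interactions such as chat groups. In their analysis the ratings give each user an error exponent $\lambda$, the hyperedges of size $d$ give an exponent $J_d$, and the threshold for identifying every user's cluster is
$$\lambda+\textstyle\sum_d J_d=\log n. \tag{1}$$

In (1), one source of information can replace any other, and small and large groups of equal quality are interchangeable. The analysis treats group sizes as constants, however, although a growing platform can have growing groups. We therefore ask:

> *Can large groups replace ratings as small groups do, or are ratings needed before large groups become useful?*

**Main Contributions.** Give the hyperedges of size $d$ the effective size $s_d=\max\{1,\,d/(1+\log(\alpha_d/\beta_d))\}$, where $\alpha_d$ and $\beta_d$ are their probabilities within and across clusters. We show that the general form of (1) is
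$$\lambda=\max_{1\le x\le n}\Big\{\log x-\sum_{d:\,s_d<x}J_d\Big\}. \tag{2}$$
Equation (1) is the term $x=n$. Our results fall into three parts.

First, we give an algorithm that succeeds when $\lambda$ exceeds (2) by $5\log\log n$ (Theorem 1).

Second, every estimator fails when $\lambda$ is below (2) by $(\log n)^{2/3}$ (Theorem 2). The two theorems also determine the exponent of the optimal number of wrong rows, which can be discontinuous in the sample probability.

Third, we examine hypergraphs of polynomial size for which (1) asks for no ratings at all. At hyperedge size $\Theta(\log n)$, the exact requirement compares a conditional entropy with a Kullback–Leibler divergence (Theorem 3). Low-degree estimators remain subject to (2) (Theorem 4).

**Related Works.** The closest work is [1], whose model we use. Other extensions of [2] treat item graphs [3] and hierarchies [4]. Exact recovery thresholds are known for uniform and non-uniform hypergraph block models [5, 6, 7], and for graphs with side information [8, 9]. Weak recovery in the non-uniform model is studied in [10]. To our knowledge, these sharp thresholds all concern bounded hyperedge sizes.

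Ahn, Lee and Suh [11] allow a single growing size for noisy parity measurements. They find the sample complexity $\Theta(\max\{n,n\log n/d\})$, and thus already observe that total information becomes a bottleneck at $d\asymp\log n$. They treat homogeneity measurements, the analogue of our hyperedges, only for fixed $d$.

Several of our ideas have precedents. Maxima over error scales occur in group testing [12], and decoding through checks of increasing size occurs in LT codes [13]. Tilting and swapping arguments for block models appear in [14, 1]. Theorem 3 has the form of the Slepian–Wolf condition [15], and Theorem 4 uses the cumulant method of Schramm and Wein [16].

**Notations.** Logarithms are natural, $L=\log n$, and $[n]=\{1,\dots,n\}$. "Whp" means with probability $1-o(1)$. Inequalities are asserted for large $n$, and $\infty\cdot0=0$.

## 2 Problem Statement

**Model.** Fix $K\ge2$, $\gamma\in(0,1/2)$ and $\theta\in[0,1/2)$. There are $n$ users and $m$ items, with $m=\omega(\log n)$ and $\log m=o(n)$. An unknown labelling $\sigma\in[K]^n$ is *balanced*: its clusters $\mathcal C_1,\dots,\mathcal C_K$ all have size $N=n/K$. The unknown vectors $v_1,\dots,v_K\in\{\pm1\}^m$ have pairwise Hamming distance at least $\lceil\gamma m\rceil$. Row $i$ of the rating matrix $R$ is $v_{\sigma_i}$.

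**Observations.** The following are generated independently.

1. Each entry $U_{ij}$ equals $R_{ij}$, $-R_{ij}$ or $0$, with probabilities $p(1-\theta)$, $p\theta$ and $1-p$.
2. For $2\le d\le W$, the *layer* $\mathcal H_d$ contains each $d$-set of users with probability $\alpha_d>0$ if the set is *pure*, meaning contained in one cluster. It contains any other $d$-set with probability $\beta_d\in[0,\alpha_d]$.

All of $p,W,\alpha_d,\beta_d$ may depend on $n$, and all parameters are known. Put
$$\mu_d=\binom{N-1}{d-1}\alpha_d,\qquad a_d=\log\frac{\alpha_d}{\beta_d}\in[0,\infty],\qquad s_d=\max\Big\{1,\frac d{1+a_d}\Big\},$$
$$J_d=\binom{N-1}{d-1}\big(\sqrt{\alpha_d}-\sqrt{\beta_d}\big)^2=\mu_d\big(1-e^{-a_d/2}\big)^2 .$$
Our only assumptions on the layers are
$$W=o(n/\log n),\qquad \textstyle\sum_d\mu_d=O(\log n). \tag{3}$$
The second says that a user lies in $O(\log n)$ pure hyperedges on average. The information in one user's ratings is measured by
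$$\lambda=-\lceil\gamma m\rceil\log(1-pI_\theta),\qquad I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2 .$$
Thus $\lambda\ge\gamma mpI_\theta$, with asymptotic equality when $p=o(1)$.

**Objectives.** We want to recover $R$ exactly, or else to get as few rows wrong as possible. We write $P_{\rm err}$ for the probability that exact recovery fails, maximized over admissible $R$.

## 3 Cascade: An Efficient Algorithm for All Group Sizes

A hyperedge indicates the label of one member only when the labels of its other members are reliable. The algorithm therefore postpones each layer until the labels are accurate enough for it. Set
$$w_d=\min\{a_d,\,2\log L\},\qquad r_d=\Big\lfloor\frac{d}{10s_dL}\Big\rfloor .$$
For a labelling $\tau$, a hyperedge $h\in\mathcal H_d$ containing $i$ *votes for* $(i,k)$ if at most $r_d$ users of $h\setminus\{i\}$ have a $\tau$-label other than $k$. Let $V_d^\tau(i,k)$ be the number of such votes.

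**Algorithm Description.** The input includes a number of rounds $T$.

*Stage 1 (Clustering from ratings).* Split the items into two parts by fair coin flips. For each part, take the entrywise sign of the best rank-$K$ approximation of the corresponding columns of $U$. Then repeat the following $K$ times. Among Hamming balls of radius $\gamma m/20$ centred at rows, choose one with the most unassigned rows, and make those rows a cluster. Finally, match the two clusterings by largest overlap.

*Stage 2 (Rating vectors).* Estimate $v_k(j)$ by majority vote within cluster $k$, using the clustering computed from the part that does not contain $j$.

*Stage 3 (Cascade).* Let $S_0(i,k)$ be the log-likelihood of row $i$ of $U$ under $\hat v_k$. For $t=1,\dots,T$, set
$$S_t(i,k)=S_{t-1}(i,k)+\sum_{d:\ e^{t-1}\le s_d<e^t}w_d\,V_d^{\tau^{(t-1)}}(i,k).$$
Here $\tau^{(t)}_i=\arg\max_kS_t(i,k)$, with ties broken by the lexicographic order of the $\hat v_k$. Output the matrix whose row $i$ is $\hat v_{\tau_i^{(T)}}$.

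Votes are never recomputed, so each layer is independent of the labels used to read it.

**Computational Complexity.** Stages 1 and 2 take time polynomial in $n$ and $m$. Stage 3 reads each hyperedge once and takes time $O(nm+nT+\sum_dd|\mathcal H_d|)$.

## 4 Theoretical Guarantees of Cascade

For $1\le D\le n$, define
$$F(x)=\sum_{d:\,s_d<x}J_d,\qquad \Lambda(D)=\max_{1\le x\le D}\{\log x-F(x)\}.$$
The maximum exists because $F$ is nondecreasing and left-continuous. It is nonnegative because $F(1)=0$. As in [1], learning the rating vectors calls for
$$NpI_\theta\ge(1+\epsilon)\log m. \tag{4}$$

**Theorem 1.** *Fix $\epsilon>0$ and let $D=D_n\in[1,n]$. Suppose that (4) holds and*
$$\lambda\ge\Lambda(D)+5\log\log n .$$
*Then Cascade with $T=\lceil\log D\rceil$ gets fewer than $n/D$ rows wrong whp, uniformly in $R$. In particular, $P_{\rm err}\to0$ when $D=n$.*

*Proof.* See Appendix B. ∎

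## 5 An Information-theoretic Lower Bound and the Sharp Threshold

**Theorem 2.** *Fix $\epsilon>0$ and let $D=D_n\in[1,n]$.*

*(a) If $\lambda\le\Lambda(D)-(\log n)^{2/3}$, then for every estimator there is an admissible $R$ on which it gets more than $n/D$ rows wrong whp.*

*(b) If $NpI_\theta\le(1-\epsilon)\log m$, then $P_{\rm err}\to1$ for every estimator.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let*
$$p^*=\max\Big\{\frac{\Lambda(n)}{\gamma mI_\theta},\ \frac{K\log m}{nI_\theta}\Big\},$$
*and suppose that $mp^*=\omega((\log n)^{2/3})$. For fixed $\epsilon>0$, Cascade has $P_{\rm err}\to0$ if $p\ge(1+\epsilon)p^*$, and every estimator has $P_{\rm err}\to1$ if $p\le(1-\epsilon)p^*$.*

*Proof.* Apply both theorems with $D=n$. We have $p^*=o(1)$, and the slack $\epsilon\gamma mp^*I_\theta$ dominates both additive error terms. ∎

**The gain of one layer.** Take a single layer with $d=\lfloor n^\delta\rfloor$, where $0<\delta<1$, with $a_d$ fixed and $J_d=I\log n$. Then
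$$\Lambda(n)=\max\{\delta,\,1-I\}\log n+O(1).$$

- The layer reduces the first term of $p^*$ by the fraction $\min\{I,1-\delta\}$. Its size caps its gain, however large $I$ is.
- On its own the layer reveals almost nothing. Its divergence from the model with all probabilities equal to $\beta_d$ is at most $n\mu_d/s_d=o(n)$, and this bounds its mutual information with the labels.
- Let $I>1-\delta$ and $\lambda=c\log n$, and assume (4). For $0<c<\delta$, the optimal number of wrong rows is $n^{1-c+o(1)}$, as it would be with no network. For $c>\delta$ it is zero.

**When gains add.** The next bound shows how large a hypergraph must be for (1) and (2) to differ.

**Proposition 1.** *Suppose that the expected number of hyperedges is at most $S$, where $S\ge n$. With $J=\sum_dJ_d$,*
$$0\le\Lambda(n)-\max\{\log n-J,\,0\}\le\log\log S+O(1).$$

*Proof.* The choices $x=1$ and $x=n$ give the lower bound. For the upper bound,
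$$S\ge\beta_d\binom nd\ge\beta_dK^d\binom Nd\ge e^{-a_d}2^d\mu_d .$$
Hence every layer with $\mu_d\ge1/n$ has $d\log2\le a_d+2\log S$, and so $s_d\le C\log S$ for an absolute constant $C$. The other layers contribute at most $1$ to $J$. Therefore $F(x)\ge J-1$ for $x>C\log S$. ∎

A correction of order $\log n$ thus requires $\exp(n^{\Omega(1)})$ hyperedges. For polynomially many hyperedges, (1) remains correct up to $o(\log n)$, even when the groups have polynomial size.

## 6 Hypergraphs of Polynomial Size

Smaller corrections decide the sample complexity when $J>\log n$. In this section $K=2$, and there is one layer, with $a_d=a\in(0,\infty)$ fixed and
$$J_d\ge(1+\epsilon)\log n,\qquad d=O(\log n),$$
for a fixed $\epsilon\in(0,1)$. The layer has polynomially many hyperedges, and only $n^{1+o(1)}$ if $d=o(\log n)$.

Let $H_\theta(z)$ be the conditional entropy of a uniform bit given a $\mathrm{Poisson}(z)$ number of copies, each flipped with probability $\theta$. It decreases continuously and strictly from $\log2$ to $0$.

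**Theorem 3.** *Suppose that $d=\Theta(\log n)$, $m\log m=o(n)$, and*
$$\gamma mp\to z\in(0,\infty),\qquad \frac{\mu_d}{d}\,(a-1+e^{-a})\to\kappa .$$
*If $H_\theta(z)<\kappa$, some estimator has $P_{\rm err}\to0$. If $H_\theta(z)>\kappa$, every estimator has $P_{\rm err}\to1$.*

*Proof.* See Appendix D. ∎

For example, $H_0(z)=e^{-z}\log2$. With $\theta=0$ and $\kappa<\log2$, the threshold is $\gamma^{-1}n\log(\kappa^{-1}\log2)$ ratings. The additive formula would predict $2m\log m$, which can be polynomially smaller.

The estimator in Theorem 3 uses exhaustive search. For low-degree estimators, the relevant value of $\lambda$ is again $\Lambda(n)$, which here equals $\log d+O(1)$.

**Theorem 4.** *Suppose that $d\ge(\log n)^c$ for a fixed $c>0$.*

*(a) If (4) holds and $\lambda\ge(1+\epsilon)\log d$, then Cascade with $T=\lceil\log n\rceil$ recovers $R$ whp. This also holds for independent uniform labels.*

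*(b) Let the labels be independent and uniform, and let $v_1,v_2$ be known and at distance $\lceil\gamma m\rceil$. Put $x=\mathbf 1\{\sigma_1=1\}$. Let $f$ be a polynomial of degree at most $\exp(d^{\epsilon/3})$ in the hyperedge indicators, with coefficients that are arbitrary functions of $U$. If $\lambda\le(1-\epsilon)\log d$, then*
$$\mathbb E(f-x)^2\ge(1-o(1))\,\mathbb E\operatorname{Var}(x\mid U)\ge 1/d .$$

*Proof.* See Appendix E. ∎

Below this threshold, such polynomials gain asymptotically nothing from the hypergraph. Part (b) is unconditional for this class of estimators, but is only evidence of hardness for general polynomial-time algorithms.

# Appendix

**Outline.** Appendix A states three lemmas. Appendices B–E prove the theorems, Appendix F proves the lemmas, and Appendix G compares our assumptions with those of [1].

## A Preliminaries and Large Deviations Bounds

By (3), $\alpha_d=O(L/n)$ and $d\le N/2$ for every $d$. We write $M_d(\tau)$ for the number of hyperedges of $\mathcal H_d$ that are pure under $\tau$. Then $\mathbb EM_d(\sigma)=n\mu_d/d$.

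We use one outside estimate [17, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. If an $n\times m$ matrix has independent centred entries, bounded by $2$ and of variance at most $p$, then whp its squared operator norm is $O(np+mp+\log(n+m))$.

**Lemma 1 (reading one layer).** *Let $\tau$ be a fixed labelling with at most $\eta n$ errors, and suppose that $\delta:=\eta d/(r_d+1)\le1$. For every user $i$ and every $k\ne\sigma_i$,*
$$\log\mathbb E\exp\Big\{\frac{w_d}2\big(V_d^\tau(i,k)-V_d^\tau(i,\sigma_i)\big)\Big\}\le-J_d+C\mu_d\Big(\delta e^{w_d/2}+\frac1L\Big),$$
*where $C$ depends only on $K$.*

**Lemma 2 (tilting).** *Let $\zeta_e\in\{-1,0,1\}$ be finitely many independent variables with $\mathbb P(\zeta_e=-1)=u_e\ge u_e'=\mathbb P(\zeta_e=1)$. Suppose that $g_e:=(\sqrt{u_e}-\sqrt{u'_e})^2\le1/2$. Put $G=\sum_eg_e$ and $\Delta=\sum_e\zeta_e\log(u_e/u'_e)$, omitting terms with $u_e=0$. For any costs $c_e\ge0$,*
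$$\mathbb P\Big(\Delta\ge0,\ \sum_{e:\,\zeta_e=1}c_e\le16\sum_ec_e\sqrt{u_eu'_e}\Big)\ge\frac14e^{-4\sqrt G}\prod_e(1-g_e).$$

A rating that distinguishes two hypotheses has $u_e=p(1-\theta)$, $u_e'=p\theta$ and $g_e=pI_\theta$.

**Lemma 3 (Schramm–Wein [16]).** *Let $x$ be bounded and let $X_h\in[\beta,\alpha]\subset(0,1)$ be random. Given these, let $Y_h\sim\mathrm{Bern}(X_h)$ be independent. Let $\kappa_S$ be the joint cumulant of $x$ and $(X_h)_{h\in S}$. Every polynomial $f(Y)$ of degree at most $b$ satisfies*
$$\mathbb E(f-x)^2\ge\operatorname{Var}x-\sum_{1\le|S|\le b}\frac{\kappa_S^2}{(\beta(1-\alpha))^{|S|}} .$$

## B Proof of Theorem 1

The analysis of the first two stages uses only (4) and $\lambda\to\infty$. These imply $np\ge\log m$ and $mp\to\infty$.

### B.1 Analysis of Stage 1

Whp any two rating vectors differ in at least $\gamma m/3$ places on each part of the items. Restrict $U$ and $R$ to one part. The matrix $\mathbb EU=(1-2\theta)pR$ has rank at most $K$.

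Since $\log n\le\log m+n/m\le2np$, the norm estimate gives $\|U-\mathbb EU\|^2=O(np+mp)=o(p^2nm)$ whp. The rank-$K$ approximation $\hat U$ therefore satisfies
$$\|\hat U-\mathbb EU\|_F^2\le8K\|U-\mathbb EU\|^2=o(p^2nm).$$
Its sign matrix has $o(nm)$ wrong entries. Hence all but $o(n)$ rows are *good*, meaning within distance $\gamma m/100$ of the truth.

A ball of radius $\gamma m/20$ contains good rows from at most one cluster. If centred at a good row, it contains all the good rows of that cluster. By induction, each greedy step takes at least $N-o(n)$ rows and recovers a new cluster up to $o(n)$ users. The matching of the two clusterings is then correct.

### B.2 Analysis of Stage 2

Column $j$ is independent of the clustering used for it. For fixed $u>0$, the Chernoff bound gives
$$\mathbb P\big(\hat v_k(j)\ne v_k(j)\big)\le\exp\big\{-Np\,[\,1-(1-\theta)e^{-u}-\theta e^u-o(1)\,]\big\}.$$
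The supremum of $1-(1-\theta)e^{-u}-\theta e^u$ over $u>0$ is $I_\theta$. By (4), a suitable $u$ makes the bound at most $m^{-1-\epsilon/2}$. A union bound shows that whp all the vectors are recovered, up to relabelling.

### B.3 Analysis of Stage 3

It suffices to analyse Stage 3 run with the true vectors, since that run coincides whp with the actual one. We do not condition on the success of the earlier stages.

Put $\eta_t=e^{-t-1}L^{-3}$. Let $\mathcal G_t$ be the event that $\tau^{(t')}$ has at most $\eta_{t'}n$ errors for every $t'\le t$, and let $\mathcal G_{-1}$ be the sure event. For $k\ne\sigma_i$, define
$$Z_t(i,k)=\exp\{(S_t(i,k)-S_t(i,\sigma_i))/2\}.$$
Each item on which $v_k$ and $v_{\sigma_i}$ differ contributes a factor $1-pI_\theta$ to $\mathbb EZ_0(i,k)$. So $\mathbb EZ_0(i,k)\le e^{-\lambda}$.

Condition on $U$ and on the layers of all rounds before $t$, and suppose that $\mathcal G_{t-1}$ holds. A layer of round $t$ has $s_d<e^t$. In Lemma 1 we then have
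$$\delta\le10\eta_{t-1}s_dL\le10L^{-2},\qquad e^{w_d/2}\le L .$$
This layer multiplies the conditional mean of $Z$ by at most $\exp\{-J_d+11C\mu_d/L\}$. Induction and (3) give
$$\mathbb E\big[Z_t(i,k)\mathbf 1_{\mathcal G_{t-1}}\big]\le\exp\{-\lambda-F(e^t)+O(1)\},$$
uniformly in $t$.

A mislabelled user has $Z_t(i,k)\ge1$ for some $k\ne\sigma_i$. By Markov's inequality,
$$\mathbb P(\mathcal G_{t-1}\setminus\mathcal G_t)=O\big(L^3e^{\,t-F(e^t)-\lambda}\big).$$
For $t\le T$ we have $t-F(e^t)\le\Lambda(D)+1$. Summing over $t$ gives $\mathbb P(\mathcal G_T^c)=O(L^4e^{\Lambda(D)-\lambda})=O(1/L)$. On $\mathcal G_T$, at most $\eta_Tn<n/D$ rows are wrong. ∎

## C Proof of Theorem 2

### C.1 Part (a)

Put $\xi=L^{2/3}$. Replacing $D$ by a maximizer in the definition of $\Lambda(D)$ only strengthens the conclusion, so we may assume
$$\lambda+F(D)\le\log D-\xi. \tag{5}$$
In particular $D\ge e^\xi$ and $p=o(1)$.

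Fix admissible vectors with $v_1,v_2$ at distance exactly $\lceil\gamma m\rceil$. They exist because $\gamma<1/2$, so the other vectors can be chosen at random. Reveal the vectors, and let $\sigma$ be a uniform balanced labelling. It suffices to show that every estimate of $\sigma$ has more than $n/D$ errors whp.

We will find many labellings that the ratings and the small layers cannot rule out. The large layers will carry too little information to choose among them.

**Step 1: separating the scales.** The interval $[De^{-\xi/2},D]$ contains $\lfloor\xi/(12\log L)\rfloor$ disjoint intervals of the form $[D_0L^{-3},D_0L^3)$. By (3), we can choose one such that the layers with $s_d$ in it have
$$\textstyle\sum\mu_d=O(L\log L/\xi)=o(\xi).$$

Replace each of these layers by one with parameters $\big((\alpha_d-\beta_d)/(1-\beta_d),\,0\big)$. This can only help the estimator, since adding every $d$-set independently with probability $\beta_d$ restores the original law. The new layers have effective size $1$.

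Every layer is now *small*, with $s_d<D_0L^{-3}$, or *large*, with $s_d\ge D_0L^3$. By (5),
$$\lambda+\sum_{\rm small}J_d\le\log D_0-\xi/2+o(\xi). \tag{6}$$
Put $q=\lceil n/D_0\rceil$. Then $q\ge L^3n/D\ge L^3$.

**Step 2: many users are ambiguous.** Fix $\sigma$ and users $i_1\in\mathcal C_1$, $i_2\in\mathcal C_2$. For $i\in\mathcal C_1$ and a small layer $d$, define:

- $X_{id}$, the number of pure hyperedges containing $i$;
- $Y_{id}$, the number of hyperedges $\{i\}\cup B$ with $B\subseteq\mathcal C_2\setminus\{i_2\}$. We call these the *supports* of $i$.

Both counts have $\binom{N-1}{d-1}$ trials. With $\ell_d=\log\frac{\alpha_d(1-\beta_d)}{\beta_d(1-\alpha_d)}$, put
$$\Delta_i=\log\frac{P_{v_2}(U_i)}{P_{v_1}(U_i)}+\sum_{\rm small}\ell_d(Y_{id}-X_{id}),$$
where $P_v(U_i)$ is the likelihood of row $i$ under $v$. Call $i$ *ambiguous*, an event denoted $A_i$, if
$$\Delta_i\ge0\quad\text{and}\quad\sum_{\rm small}dY_{id}\le D_0/L .$$
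Make the symmetric definitions for $i\in\mathcal C_2$.

Pair the trials of $Y_{id}$ with those of $X_{id}$, and let $\zeta_e$ be the difference within a pair. Then $u_e=\alpha_d(1-\beta_d)$, $u'_e=\beta_d(1-\alpha_d)$, and
$$g_e=(\sqrt{\alpha_d}-\sqrt{\beta_d})^2+O(\alpha_d^2).$$
The error terms sum to $O(L^2/n)$. Apply Lemma 2 to these variables, with cost $d$, together with the distinguishing ratings, with cost $0$. Since $(1+a)e^{-a/2}\le2$,
$$16\sum_ec_e\sqrt{u_eu'_e}\le16\sum_{\rm small}d\mu_de^{-a_d/2}\le32\sum_{\rm small}s_d\mu_d=O(D_0/L^2).$$

Given all the $\zeta_e$, the probability that some pair has two successes is $O(L^2/n)$. If no pair does, the total cost equals $\sum dY_{id}$. Also $\sqrt G=O(\sqrt L)=o(\xi)$. Lemma 2 and (6) therefore give
$$P_A:=\mathbb P(A_i)\ge e^{\xi/3}/D_0 .$$

For distinct $i,j\in\mathcal C_1$, the events $A_i$ and $A_j$ share only the indicators of pure sets containing both users. Let $E$ be the event that all these indicators vanish. By (3),
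$$\mathbb P(E^c)\le\sum_d\mu_d\frac{d-1}{N-1}=o(1).$$
Both events are decreasing in the shared indicators, and they are independent given $E$. Hence
$$\mathbb P(A_i\cap A_j)\le\mathbb P(A_i\mid E)\,\mathbb P(A_j\mid E)\le(1+o(1))P_A^2 .$$
By Chebyshev's inequality, whp each of $\mathcal C_1,\mathcal C_2$ contains at least $NP_A/2\ge2q(L^2+1)$ ambiguous users.

**Step 3: many swaps can be made together.** Condition on $U$, on $\mathcal H_2$, on all pure hyperedges, and on all the counts $Y_{id}$. This determines the ambiguous users. Whp $\mathcal H_2$ has maximum degree at most $L^2$, since its expected degrees are $O(L)$. We can then choose $2q$ ambiguous users in each of $\mathcal C_1,\mathcal C_2$, with no edge of $\mathcal H_2$ between the two sets.

Call a chosen user *spoiled* if one of its supports contains another chosen user. For $d\ge3$, different users have disjoint families of possible supports. Given the counts, a user's supports are therefore uniformly distributed in its family. The conditional probability that a chosen user $i$ is spoiled is at most
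$$\frac{2q}{N-1}\sum_{\rm small}dY_{id}=O(1/L).$$
By Markov's inequality, whp fewer than $q$ users are spoiled. Form $q$ disjoint pairs of unspoiled chosen users, each with one user from either cluster.

Swap the labels in any subset of these pairs, obtaining a balanced labelling $\tau$. Every pure hyperedge that becomes impure contains a moved user. Every support of a moved user becomes pure, and these supports are distinct. So for each small layer,
$$M_d(\tau)-M_d(\sigma)\ge\sum_{i\text{ moved}}(Y_{id}-X_{id}).$$

Let $\mathcal O$ consist of $U$ and the small layers. All balanced labellings have the same number of pure $d$-sets, so layer $d$ contributes $\ell_d(M_d(\tau)-M_d(\sigma))$ to the log-likelihood ratio. If $\beta_d=0$, no moved user lies in a hyperedge of that layer, and the contribution is zero. Consequently
$$\log\frac{P_\tau(\mathcal O)}{P_\sigma(\mathcal O)}\ge\sum_{i\text{ moved}}\Delta_i\ge0 .$$
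There are $2^q$ such labellings. Thus whp the posterior probability of the truth satisfies
$$P(\sigma\mid\mathcal O)\le2^{-q}. \tag{7}$$

**Step 4: the large layers do not suffice.** Let $\mathcal Z$ denote the large layers. Let $Q$ be their law when every $d$-set is present with probability $\beta_d$, which is positive because $s_d>1$. Then
$$\log\frac{P_\sigma(\mathcal Z)}{Q(\mathcal Z)}\le\sum_{\rm large}a_dM_d(\sigma).$$
The right side is nonnegative, with mean at most $n\sum_{\rm large}\mu_d/s_d=O(q/L^2)$. So whp $P_\sigma(\mathcal Z)\le e^{q/L}Q(\mathcal Z)$.

When this inequality and (7) both hold,
$$P(\sigma,\mathcal O,\mathcal Z)\le2^{-q}e^{q/L}\,P(\mathcal O)\,Q(\mathcal Z).$$
For each $(\mathcal O,\mathcal Z)$, at most $(nK)^{n/D}=e^{O(q/L^2)}$ labellings lie within distance $n/D$ of the estimate. Summing over these labellings and over the observations gives
$$\mathbb P(\text{at most }n/D\text{ errors})\le o(1)+2^{-q}e^{O(q/L)}=o(1).\qquad∎$$

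### C.2 Part (b)

Here $p=o(1)$, because $\log m=o(n)$. Reveal $\sigma$, and draw the rating vectors uniformly at random. They are admissible whp, and the layers are independent of them.

Estimating $v_1$ consists of $m$ independent binary tests, each based on $N$ entries. By Lemma 2, each test has Bayes error at least
$$\tfrac18e^{-4\sqrt{\log m}}(1-pI_\theta)^N\ge m^{-1+\epsilon/2}.$$
All the tests are answered correctly with probability at most $\exp(-m^{\epsilon/2})=o(1)$. ∎

## D Proof of Theorem 3

We drop the subscript $d$. Let $Q_v$ be the law of $U$ for vectors $v=(v_1,v_2)$ and independent uniform labels. Let $\pi_i$ be the corresponding posterior of label $i$ given row $i$. Then
$$\log\frac{P_{\sigma,v}(U)}{Q_v(U)}=\sum_i\log\big(2\pi_i(\sigma_i)\big).$$
The summands are independent and identically distributed. Their variance is bounded, because $y\log^2y$ is bounded on $[0,1]$. Their mean is $\log2-H_n$, where $H_n$ is the conditional entropy of a label given its row.

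If $v_1,v_2$ are at distance $\lceil\gamma m\rceil$, then $H_n\to H_\theta(z)$ by Poisson approximation. A larger distance only decreases $H_n$.

Let $\mathcal L_\tau$ be the likelihood ratio of the layer under $\tau$ against the model with all probabilities equal to $\beta$. We have
$$\log\mathcal L_\sigma=aM(\sigma)+\Big(2\binom Nd-M(\sigma)\Big)\log\frac{1-\alpha}{1-\beta},$$
and $M(\sigma)$ is binomial with mean $n\mu/d=\Theta(n)$. Thus whp
$$\frac{P_{\sigma,v}(U)}{Q_v(U)}=e^{n(\log2-H_n+o(1))},\qquad \mathcal L_\sigma=e^{n(\kappa+o(1))}. \tag{8}$$

**Impossibility.** Reveal vectors at distance $\lceil\gamma m\rceil$, and let $\sigma$ be uniform and balanced. On the event (8), change measure to the product of the two reference laws, which does not depend on $\sigma$. If $H_\theta(z)>\kappa$, this gives
$$\mathbb P(\hat\sigma=\sigma)\le o(1)+\binom nN^{-1}e^{n(\log2-H_\theta(z)+\kappa+o(1))}=o(1).$$

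**Achievability, first step.** Maximize the likelihood over balanced $\tau$ and all $4^m$ pairs $v'$. Fix a small constant $\eta>0$. We show that whp the maximizer is within distance $\eta n$ of $\sigma$ or of its global flip.

The event $\sum_{v'}Q_{v'}(U)>n^24^mQ_v(U)$ has $Q_v$-probability at most $n^{-2}$. It is invariant under permutations of the rows, and independent labels are balanced with probability at least $1/(n+1)$. So it has probability $o(1)$ under each balanced $\sigma$. Using $\sum_\tau P_{\tau,v'}\le2^nQ_{v'}$, $m=o(n)$ and (8), we obtain whp
$$\sum_{\tau,v'}\frac{P_{\tau,v'}(U)}{P_{\sigma,v}(U)}\le e^{n(H_\theta(z)+o(1))}. \tag{9}$$

Call $\tau$ *far* if it is at distance more than $\eta n$ from both $\sigma$ and its flip. Each of the four intersections of a cluster of $\sigma$ with a cluster of $\tau$ then has size at most $(1-\eta)N$. At most $4(1-\eta)^d\binom Nd$ sets are pure under both labellings, so
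$$\mathbb E_\sigma\mathcal L_\tau\le\Big(1+\frac{(\alpha-\beta)^2}{\beta(1-\beta)}\Big)^{4(1-\eta)^d\binom Nd}=e^{o(n)}.$$
Apply Markov's inequality conditionally on $U$, and use (8) and (9). Whp the total likelihood of all pairs $(\tau,v')$ with $\tau$ far, divided by that of the truth, is at most $e^{n(H_\theta(z)-\kappa+o(1))}<1$. This proves the claim.

**Achievability, second step.** Among balanced labellings within distance $\eta n$ of the first estimate, maximize $M(\tau)$. Up to the global flip, these candidates include $\sigma$. Every other candidate exchanges $k=yN$ users from each cluster, with $0<y\le2\eta$.

The number of sets pure under $\sigma$ but not under $\tau$ equals the number pure under $\tau$ but not under $\sigma$. It is
$$2\Big[\binom Nd-\binom{N-k}d-\binom kd\Big]\ge2\binom Nd\big(1-e^{-yd}-y^d\big).$$
The Chernoff bound with parameter $a/2$ gives
$$\mathbb P\big(M(\tau)\ge M(\sigma)\big)\le\exp\Big\{-\frac{nJ}d\big(1-e^{-yd}-y^d\big)\Big\}.$$
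There are at most $\binom Nk^2$ such candidates. Fix $\delta>0$ with $(1-\delta)(1+\epsilon)\ge1+\epsilon/2$.

- If $yd\le\delta$, then $1-e^{-yd}-y^d\ge(1-\delta)yd$. These candidates contribute at most $\sum_{k\ge1}n^{2k}e^{-2k(1-\delta)J}\le\sum_{k\ge1}n^{-\epsilon k}=o(1)$.
- If $yd>\delta$, each probability is at most $e^{-c'n}$, with $c'>0$ independent of $\eta$. For small enough $\eta$, there are at most $e^{c'n/2}$ candidates in total.

So the clusters are recovered exactly whp. Since $np=\Theta(n/m)=\omega(\log m)$, majority voting within the true clusters recovers the vectors whp, as in B.2. ∎

## E Proof of Theorem 4

**Part (a).** Sections B.1 and B.2 apply because $\lambda\to\infty$. Here $r_d=0$ and $w_d=a$. By Markov's inequality, whp $\tau^{(0)}$ has error fraction at most $d^{-1-\epsilon/2}$. The labels do not change until the layer is read. Lemma 1 with $\delta=d^{-\epsilon/2}$ bounds the expected number of final errors on this event by $ne^{-J_d+o(L)}=o(1)$.

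With independent labels, whp both clusters have size $N(1+O(n^{-1/3}))$. This leaves B.1 and B.2 unchanged. It multiplies the set counts in Lemma 1 by $1+O(dn^{-1/3})$, which the error term of that lemma absorbs.

**Part (b).** Given $U$, the labels are independent, with laws $\pi_i$. Put $\varphi=\mathbb E\operatorname{Var}(x\mid U)$. This is the mean square of the posterior probability of the wrong label. By Lemma 2,
$$\varphi\ge\tfrac1{16}e^{-\lambda-4\sqrt\lambda}\ge d^{-1+\epsilon/2}.$$
By symmetry, $\mathbb E\pi_i(k)^2=\rho/2$ for $k=1,2$, where $\rho=1-2\varphi\in[1/2,1]$. Note that $\rho^{d-1}\le\exp(-d^{\epsilon/2})$.

Apply Lemma 3 conditionally on $U$, with $b=\exp(d^{\epsilon/3})$ and $X_h=\beta+(\alpha-\beta)\mathbf 1\{h\text{ pure}\}$. Averaging over $U$ gives
$$\mathbb E(f-x)^2\ge\varphi-\sum_{1\le|S|\le b}\chi^{|S|}\,\mathbb E\tilde\kappa_S^2,\qquad \chi=\frac{(\alpha-\beta)^2}{\beta(1-\alpha)}=O(\alpha). \tag{10}$$
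Here $\tilde\kappa_S$ is the conditional joint cumulant of $x$ and the purity indicators of the sets in $S$. By independence, it vanishes unless $S$ is connected and its vertex set $V(S)$ contains user 1.

Let $|S|=\ell$. The cumulant is a signed sum of products of moments, indexed by partitions of $\ell+1$ variables. The absolute values of its coefficients sum to at most $(\ell+1)^{\ell+1}$.

For each $i\in V(S)$, fix a set $h_i\in S$ containing $i$. In each product of moments, bound $x$ by $1$ and expand $\mathbf 1\{h\text{ pure}\}=\sum_k\mathbf 1\{h\subseteq\mathcal C_k\}$. For each user $i$, keep only the constraint coming from $h_i$. The product is then at most
$$\sum_{k:S\to\{1,2\}}\ \prod_{i\in V(S)}\pi_i(k(h_i)).$$
The rows of $U$ are independent, so Minkowski's inequality gives
$$\mathbb E\tilde\kappa_S^2\le(\ell+1)^{2\ell+2}\,4^\ell\,(\rho/2)^{|V(S)|}.$$

Build $S$ from user 1 by adding one set at a time, each containing $j\ge1$ users already reached. Give each new user weight $\rho/2$. The total weight of the choices in one step is at most
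$$\sum_{j=1}^d(\ell d)^j\frac{(N\rho)^{d-j}}{(d-j)!}\le2\ell d\,\frac{(N\rho)^{d-1}}{(d-1)!},$$
because $\ell d^2=n^{o(1)}$. Also $\chi N^{d-1}/(d-1)!=O(\mu)=O(L)$ and $(\ell+1)^{2\ell+2}\le(2b)^{4\ell}$. Since $L\le d^{1/c}$, the sum in (10) is at most
$$\sum_{\ell\ge1}\big(C\,b^5\,d\,L\,e^{-d^{\epsilon/2}}\big)^\ell=o(1/d)=o(\varphi).\qquad∎$$

## F Proof of Lemmas

**Proof of Lemma 1.** Drop the subscript $d$. For a $d$-set $h\ni i$, let $\varepsilon_h=1$ if it would vote for $(i,k)$, let $\varepsilon_h=-1$ if it would vote for $(i,\sigma_i)$, and let $\varepsilon_h=0$ otherwise. The two votes exclude each other because $2r<d-1$. By independence, the quantity to be bounded is at most
$$\sum_{h\ni i}\mathbb P(h\in\mathcal H)\,\big(e^{w\varepsilon_h/2}-1\big).$$

*Pure sets.* Their probabilities sum to $\mu$. Apart from $i$, a uniformly chosen one contains on average at most $2K\eta d$ mislabelled users. The fraction containing more than $r$ is thus at most $2K\delta$, and all the others have $\varepsilon_h=-1$. Pure sets contribute at most
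$$\mu(e^{-w/2}-1)+2K\mu\delta e^{w/2}.$$

*Impure sets.* We discard the negative terms. At most $N'=N+\lfloor\eta n\rfloor$ users have $\tau$-label $k$. The number of sets with $\varepsilon_h=1$ is at most
$$\sum_{j\le r}n^j\binom{N'}{d-1-j}\le n^{2r}\binom{N'}{d-1}\le n^{2r}\binom{N-1}{d-1}e^{2K(\eta d+d/n)}.$$
The probabilities of the impure ones therefore sum to at most $B:=\mu e^{-a}n^{2r}e^{2K(\eta d+1/L)}$.

- If $r=0$, then $\eta d=\delta\le1$ and $w\le a$. So $B\le\mu e^{-w}(1+O(\delta+1/L))$.
- If $r\ge1$, then $1+a\ge d/s\ge10rL$ and $\eta d\le2r$. So $B\le\mu e^{-8rL+O(r)}\le\mu/n$.

Since $e^{w/2}\le L$, in both cases impure sets contribute at most
$$B(e^{w/2}-1)\le\mu(e^{-w/2}-e^{-w})+O\big(\mu(\delta+1/L)\big).$$

The two main terms sum to $-\mu(1-e^{-w/2})^2$. This equals $-J$ if $w=a$. Otherwise $e^{-w/2}=1/L$, and it is at most $-J+2\mu/L$. ∎

**Proof of Lemma 2.** Let $Q$ be the product law with
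$$Q(\zeta_e=\pm1)=\frac{\sqrt{u_eu'_e}}{1-g_e},\qquad Q(\zeta_e=0)=\frac{1-u_e-u'_e}{1-g_e}.$$
On its support, $\mathbb P(\zeta)=Q(\zeta)\,e^{-\Delta/2}\prod_e(1-g_e)$. Variables with $u'_e=0$ vanish under $Q$. For the others, with $\ell_e=\log(u_e/u'_e)$,
$$g_e=4\sqrt{u_eu'_e}\,\sinh^2(\ell_e/4)\ge\tfrac14\sqrt{u_eu'_e}\,\ell_e^2 .$$

Under $Q$, the sum $\Delta$ is therefore symmetric, with variance at most $16G$. By Chebyshev's inequality, $Q(0\le\Delta\le8\sqrt G)\ge3/8$. By Markov's inequality, the cost constraint fails with $Q$-probability at most $1/8$. Changing measure on the remaining event, which has $Q$-probability at least $1/4$, proves the lemma. ∎

**Proof of Lemma 3.** We include a proof for completeness. Independently for each $h$, force $Y_h=1$ with probability $\beta$, and force $Y_h=0$ with probability $1-\alpha$. Otherwise draw $Y_h$ from $\mathrm{Bern}((X_h-\beta)/(\alpha-\beta))$. Let $z_h$ equal $1/\beta$, $-1/(1-\alpha)$ and $0$ in these three cases.

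The $z_h$ are independent and centred, with $\mathbb Ez_h^2\le1/(\beta(1-\alpha))$ and $\mathbb E[z_hY_h\mid X]=1$. Write $z^S=\prod_{h\in S}z_h$, and similarly for $X$ and $Y$. Put $\psi=\sum_{|S|\le b}\kappa_Sz^S$. For $|S|\le b$, the moment–cumulant recursion gives
$$\mathbb E[\psi Y^S]=\sum_{S'\subseteq S}\kappa_{S'}\,\mathbb EX^{S\setminus S'}=\mathbb E[xX^S]=\mathbb E[xY^S].$$
Hence $\mathbb E[fx]=\mathbb E[f\psi]$, and so $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb E\psi^2$. Orthogonality of the $z^S$ and $\kappa_\emptyset=\mathbb Ex$ finish the proof. ∎

## G A Detailed Comparison with [1]

1. **Scaling.** The model and the second term of $p^*$ come from [1], which takes $\alpha_d,\beta_d=\Theta(\log n/\binom{n-1}{d-1})$. For bounded $W$ this satisfies (3), and our $p^*$ agrees with theirs up to $O(1/m)$. For growing $d$, their scaling forces $J_d=O(K^{1-d}\log n)$. Assumption (3) lets large groups have quality of order $\log n$. Our results thus concern a wider regime and do not contradict theirs.

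2. **Algorithm.** The algorithm of [1] starts from the network and uses every layer in every round. Cascade starts from the ratings and reads each layer once, in order of effective size.

3. **Scope.** We assume known parameters and $\gamma<1/2$. Corollary 1 requires $\omega((\log n)^{2/3})$ ratings per user. Below that level we prove sharp thresholds only in the single-layer setting of Section 6.
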